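# Pricing when sellers know more: recovering demand from optimally priced ticket listings

Claude

*Autonomous unpublished manuscript*

**Problem definition:** A resale platform sees the price of each listing and whether it sold. Sellers choose prices with information that the platform lacks. We ask whether the causal demand curve can be recovered when this information has unrestricted dimension and distribution. **Academic/practical relevance:** Under such heterogeneity, a valid instrument does not in general identify average demand, even if prices are monotone in it. We show that profit maximization by sellers can restore identification. **Methodology:** We assume that each seller prices optimally against a hidden demand curve that is regular in Myerson's sense. The instrument is independent of the seller's information and moves only her cost. An envelope argument then makes demand a linear functional of the sales data. **Results:** Suppose the instrument determines cost and moves it over an interval wide enough to carry all sales across a given price. Then average demand at that price is identified in closed form. Suppose also that cost is observed with a known density bounded below, sale prices are bounded, and margins are bounded away from zero. Then demand and its slope can be estimated uniformly at rate $n^{-1/2}$. On an explicit class of this kind, no adaptive price experiment estimates the slope faster than $n^{-1/4}$. If sellers also have bounded hidden costs, arbitrarily dependent on demand, continuous variation in both a flat fee and a commission identifies demand at its continuity points, under a similar range condition. No finite set of commission rates suffices in general. **Managerial implications:** A platform whose sellers price well can learn price sensitivity by randomizing seller fees, without setting any price itself.

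**Keywords:** Pricing, Revenue Management, Instrumental Variables, Unobserved Heterogeneity

## 1. Introduction

A ticket marketplace that wants to advise sellers, or to trade on its own account, must know how the chance of a sale responds to price. Alley, Biggs, Hariss, Herrmann, Li and Perakis (henceforth Alley et al.) study this question with StubHub data. Three features of their setting make it hard.

- *Private information* - A seller knows things about her seat that are missing from the database, and she uses them when she sets the price.

- *Many hidden dimensions* - This information can change the level, slope and curvature of demand. Two sellers who post the same price today may respond differently to the same cost change, so no scalar price residual summarizes what they know.

- *One binary outcome* - Each observation records one price and whether the ticket sold. No individual demand curve is ever traced out.

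Alley et al. handle private information with a scalar Gaussian residual in the price equation. They then give the platform a single-ticket profit maximization problem. We apply that same problem to the *sellers who generated the data*, and find that it can replace the restrictions on the hidden variables.

**Contributions:** We assume throughout that hidden demand curves are regular and that the instrument is exogenous. Except in one robustness result, sellers price optimally.

1. *An inversion formula for demand.* Let $Y$ indicate a sale, $T$ be the listed price and $C\in[c_0,c_1]$ be the seller's cost, which the instrument determines. Suppose all sales at cost $c_0$ are priced at most $p$, and all sales at cost $c_1$ at least $p$. Theorem 1 shows that average demand at $p$ is

$$D(p)=\frac{\mathbb E[Y(T-c_0)\mid C=c_0]}{p-c_0}-\int_{c_0}^{\min(c_1,p)}\frac{\mathbb E[Y(p-T)^+\mid C=c]}{(p-c)^2}\,dc. \tag{1}$$

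   It also gives bounds when the cost range is too short.

2. *Parametric rates for a nonparametric curve.*

   (a) Formula (1) involves no derivative of the data and no conditioning on price. With a known cost density bounded below, bounded sale prices and a margin floor, a sample average estimates $D$ and $D'$ uniformly at rate $n^{-1/2}$ (Theorem 2).

   (b) If sellers lose at most $\varepsilon$ through mispricing, integrated over costs, the error for $D$ is $O(n^{-1/2}+\sqrt\varepsilon)$. On an explicit class this is optimal, and every price experiment is polynomially slower for $D'$ (Theorem 3).

3. *Hidden costs.* Let each seller also have a bounded private opportunity cost. If a flat fee moves all sales across $p$ and $D$ is continuous there, then varying the commission over any interval, however short, identifies $D(p)$. Finitely many commission rates do not suffice in general, even with every flat fee (Theorem 4).

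**Managerial insights:** The information that makes sellers' prices endogenous also makes them useful, and overriding those prices in an experiment discards it. Under the conditions in section §4, fee variation also reveals the revenue from buying and relisting all tickets below a given price, and what a fee costs buyers.

## 2. Literature review

This work connects instrumental variable methods with inference from optimal behavior.

### 2.1. Causal inference

Control function methods recover average structural functions when a scalar unobservable drives the treatment (Rivers and Vuong 1988, Blundell and Powell 2004, Imbens and Newey 2009). Without that restriction, instruments deliver weighted averages of slopes (Angrist et al. 2000) or, for binary outcomes, bounds (Chesher 2010).

The closest antecedent in aim is Kasy (2014). It proposed that monotonicity in a continuous instrument identifies potential outcome distributions under unrestricted heterogeneity. The corrigendum of Hoderlein et al. (2017) showed that this fails. Theorem 1 establishes that conclusion for demand, using optimal pricing against regular curves in place of monotonicity alone.

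Berry and Haile (2014) identify demand nonparametrically under index and invertibility restrictions. Chen (2025) shows that these amount to homogeneity of transformed treatment effects. Borusyak et al. (2025) retain an index while dispensing with exogenous product characteristics. These papers cover many products at once, whereas we treat one price and impose no index. In operations, Gupta and Kamble (2026) allow arbitrary confounding across products, with linear demand and two locally exogenous prices per product. Ai et al. (2025) use a platform's fees as instruments in online learning.

### 2.2. Inference from optimal prices

Using optimality to recover costs or values is an established idea (Rosse 1970, Guerre et al. 2000), and Sweeting (2012) applies it to ticket sellers. Proposition 1 is a version of the menu-slope argument of Larsen and Zhang (2018). Chawla et al. (2014) show that equilibrium bids allow counterfactual auction revenue to be estimated by weighted averages.

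For a single demand curve, our tools are classical. They are regularity and the revenue curve (Myerson 1981, Bulow and Roberts 1989), convexity of reciprocal demand (Caplin and Nalebuff 1991), and the envelope theorem (Milgrom and Segal 2002). The new step is to invert the profit function in a way that survives averaging over an arbitrary hidden population.

**2.2.1. Comparison with Alley et al.** Their probit demand curves are regular, so our demand side includes theirs when demand slopes downward and revenue is uniformly bounded. The supply sides are not nested: they assume an additive price equation, and we assume optimization. Their instrument is a seller's past pricing. It fits section §3 if it determines her cost, but not if it is only a noisy proxy. Fees set by the platform are the natural instrument here.

## 3. Demand estimation with unrestricted hidden heterogeneity

We observe independent copies of $(Y,T,X,Z)$, where $X$ contains ticket features and $Z$ is an instrument. The seller also observes a state $S$ in an arbitrary measurable space. Her ticket sells at price $t\ge0$ with probability $D_S(t)$, and a sale costs her $C$. The model is

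$$\mathbb P(Y=1\mid S,X,Z)=D_S(T),\qquad T=t_S(C),\qquad t_S(c)\in\arg\max_{t\ge0}\,(t-c)D_S(t). \tag{2}$$

The last condition holds for every real $c$, and a negative cost is a subsidy. All maps are jointly measurable. Any randomness used to break ties is part of $S$.

**Assumption 1**

*(a) (Demand) Each $D_S:[0,\infty)\to[0,1]$ is nonincreasing and left-continuous, and $\sup_{S,t}tD_S(t)<\infty$.*

*(b) (Regularity) Each $1/D_S$ is convex, with $1/0=\infty$.*

*(c) (Exogeneity) $Z$ is independent of $S$ given $X$.*

For smooth curves, (b) says that marginal revenue is monotone. Every log-concave curve satisfies it, including probit, logit and linear demand. The functional form may differ across tickets, and the average curve need not be regular. Competing listings may enter $D_S$, provided that they do not react to this seller's instrument.

The target is $D(p\mid x)=\mathbb E[D_S(p)\mid X=x]$, the chance that a ticket with features $x$ sells if its price is set to $p$. We condition on $X$ and suppress it in identification statements. As usual, these treat the law of $(Y,T)$ at each instrument value as known.

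### 3.1. Method

Until section §5, cost is a function $C=c(X,Z)$ that ranges over an interval $[c_0,c_1]$ with $c_0<c_1$. For example, if an unsold ticket is worthless, $C$ is the fee charged on a sale. The function need not be known.

**PROPOSITION 1.** *Under Assumption 1, let $Z$ range over an interval, let $c(z)$ be continuous, and let $\mathbb E[Y\mid Z=z]$ be strictly monotone. Then*

$$c(z)=\lim_{z'\to z}\frac{\mathbb E[YT\mid Z=z]-\mathbb E[YT\mid Z=z']}{\mathbb E[Y\mid Z=z]-\mathbb E[Y\mid Z=z']}.$$

Appendix A contains the proof. We may therefore treat $C$ as observed, and we write $\mathbb E_c$ for expectation given $C=c$. For a given state, put

$$t_c=t_S(c),\qquad q_c=D_S(t_c),\qquad \pi(c)=(t_c-c)q_c .$$

Exogeneity gives, whenever the expectations exist,

$$\mathbb E_c[Yg(T)]=\mathbb E[q_c\,g(t_c)]. \tag{3}$$

A seller with cost $c<p$ could have charged $p$, so $D_S(p)\le\pi(c)/(p-c)$. Regularity makes this bound tight at its infimum over $c$. The minimizing cost is hidden and differs across sellers. We therefore need an average of minima, while (3) supplies only averages at a fixed cost. The way through is the identity

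$$\frac{d}{dc}\,\frac{\pi(c)}{p-c}=\frac{q_c\,(t_c-p)}{(p-c)^2}.$$

The sign of this derivative is visible in the listed price, and its size is linear in the hidden sale probability. We can thus add up every seller's descent to her own minimum, without following any seller across costs.

Call a price $p>\max(c_0,0)$ *covered from below* if, almost surely, every sale at cost $c_0$ has $T\le p$. Call it *covered from above* if every sale at cost $c_1$ has $T\ge p$, which is automatic when $c_1\ge p$. It is *covered* if both hold. Both conditions concern observables.

Let $U(p)$ be the right side of (1), and define

$$\Delta_0(p)=\frac{\mathbb E_{c_0}[Y(T-p)^+]}{p-c_0},\qquad \Delta_1(p)=\frac{\mathbb E_{c_1}[Y(T-c_1)\mathbf 1\{T<p\}]}{p-c_1},$$

with $\Delta_1(p)=0$ when $c_1\ge p$.

**THEOREM 1 (Demand inversion).** *Under Assumption 1, let $p>\max(c_0,0)$.*

*a. If $p$ is covered, then $D(p)=U(p)$.*

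*b. In general, $U(p)-\Delta_0(p)-\Delta_1(p)\le D(p)\le U(p)$. If $p$ is covered from below, this interval is exactly the identified set.*

*c. If $p$ is covered and the quantity $D_S(T)$ is observed, as with market shares, then the entire distribution of $D_S(p)$ is identified.*

Appendix B contains the proof. The next example shows that (1) differs from a control function formula.

**Example 1.** Let $C$ and a hidden $\gamma$ be independent and uniform on $[0,1]$. With equal probability, a ticket has demand

$$0.1\,e^{(2-t)/(2-\gamma)}\qquad\text{or}\qquad 0.3\,\frac{(4-\gamma-t)^+}{2-\gamma}.$$

The optimal prices are $2+C-\gamma$ and $2+(C-\gamma)/2$. The price $2$ is covered, so (1) returns the true value $D(2)=1/5$.

Given any $c\in(0,1)$, the two groups have price densities $1$ and $2$ at $T=2$. Hence $\mathbb E[Y\mid T=2,C=c]=7/30$ for every such $c$. The control variable $F_{T\mid C}(2\mid c)=1-c$ has full support. Nevertheless, every method that averages these conditional means returns $7/30$.

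### 3.2. Accuracy and stability of the estimator

**Assumption 2** *Fix a price range $\mathcal P=[p_0,p_1]$ with $p_0>\max(c_0,0)$.*

*(a) (Design) $C$ is observed and has a known density $f(c\mid X)\ge f_0>0$ on $[c_0,c_1]$.*

*(b) (Range) Every price in $\mathcal P$ is covered.*

*(c) (Margin floor) For some $\kappa>0$ and all $c\in[c_0,c_1]$, $t_c-c\ge\kappa$ whenever $q_c>0$ and $t_c\le p_1$.*

*(d) (Bounded prices) Every sale has $T\le\bar t$.*

For smooth curves, (c) holds if hazard rates are at most $1/\kappa$ on $[0,p_1]$.

The first term of (1) uses a single cost level. The following algorithm spreads it over a fixed interval, which introduces no bias.

**Algorithm 1** Demand from optimally priced listings

1. Set $h=\min\{c_1-c_0,(p_0-c_0)/2\}$ and $v(c)=(1-(c-c_0)/h)^+$.
2. Define
$$K_p(c,t)=\mathbf 1\{c\le c_0+h\}\left[\frac{t-c}{h(p-c)}+\frac{v(c)(p-t)}{(p-c)^2}\right]-\frac{(p-t)^+}{\max\{p-c,\kappa\}^2}.$$
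3. For each listing, compute $\Gamma_i(p)=Y_iK_p(C_i,T_i)/f(C_i\mid X_i)$.
4. Return $\hat D(p)=n^{-1}\sum_i\Gamma_i(p)$.

Below, $D(p)=\mathbb E[D(p\mid X)]$, and primes in $p$ denote right derivatives on $[p_0,p_1)$. The constant $M$ depends only on $c_0,c_1,p_0,p_1,f_0,\kappa,\bar t$.

**THEOREM 2.** *Under Assumptions 1 and 2:*

*a. $\mathbb E[\Gamma(p)\mid X]=D(p\mid X)$ and $\mathbb E[\Gamma'(p)\mid X]=D'(p\mid X)$. Both $|\Gamma|$ and $|\Gamma'|$ are at most $M$.*

*b. $\mathbb E\sup_p|\hat D(p)-D(p)|^2+\mathbb E\sup_p|\hat D'(p)-D'(p)|^2\le M/n$.*

*c. Suppose sellers instead post prices $\tilde t_S(c)$ that satisfy Assumption 2(d) and*

$$\int_{c_0}^{c_1}\mathbb E\big[\pi(c)-(\tilde t_S(c)-c)D_S(\tilde t_S(c))\big]\,dc\le\varepsilon\le1, \tag{4}$$

*while Assumptions 2(b) and 2(c) hold for the optimal prices. Then $\mathbb E\sup_p|\hat D(p)-D(p)|\le M(n^{-1/2}+\sqrt\varepsilon)$.*

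Appendix C contains the proof. By part (a), learning feature-dependent price sensitivity is ordinary regression of the bounded label $\Gamma_i'(p)$ on $X_i$. Any squared-loss learner can be used, including boosted trees, and no nuisance function has to be fitted.

For lower bounds, let $\mathcal M$ be the class of models without features that satisfy Assumptions 1 and 2 with $C$ uniform on $[-1,1]$, $\mathcal P=[1/2,3/2]$, $\kappa=1/2$ and $\bar t=2$. A *price experiment* sets the prices of $n$ fresh tickets, possibly adaptively, and observes only whether each one sells.

**THEOREM 3.** *There is an absolute constant $m>0$ with the following properties.*

*a. Over $\mathcal M$, with mispricing as in Theorem 2(c), every estimator of $D(1)$ has worst-case expected error at least $m(n^{-1/2}+\sqrt\varepsilon)$.*

*b. Over $\mathcal M$, every estimator of $D'(1)$ based on a price experiment has worst-case expected error at least $m\,n^{-1/4}$.*

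Appendix D contains the proof. The gap between Theorems 2(b) and 3(b) arises because an optimally chosen price carries information about the slope of demand, while an assigned price does not.

## 4. Revenue management for ticket reselling

We give three applications, which are proved in appendix E.

### 4.1. Static pricing

Let $R(p)=pD(p)$. Let $p^*$ maximize $R$ on $\mathcal P$, and let $\hat p$ maximize $p\hat D(p)$ there.

**PROPOSITION 2.** *Under Assumptions 1 and 2, suppose that $R(p^*)-R(p)\ge\lambda(p-p^*)^2$ on $\mathcal P$ for some $\lambda>0$. Then $\mathbb E[R(p^*)-R(\hat p)]\le M/(\lambda n)$. Over the models in $\mathcal M$ that satisfy this condition with $\lambda=1/40$, any price in $\mathcal P$ chosen from a price experiment has worst-case expected loss at least $m\,n^{-1/2}$.*

### 4.2. Buying and relisting

Consider a market maker who buys every ticket listed below $p$ and relists it at $p$. As in Alley et al., suppose the operation is too small to change the demand curves. Cheap tickets may be cheap for hidden reasons, so $D(p)$ is the wrong forecast. The right one is also identified.

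**PROPOSITION 3.** *Under Assumption 1, let $c\in[c_0,c_1]$, and let $p>\max(c,0)$ be covered from above. Then*

$$\mathbb E_c[D_S(p)\mathbf 1\{T<p\}]=\frac{\mathbb E_c[Y(T-c)\mathbf 1\{T<p\}]}{p-c}-\int_c^{\min(c_1,p)}\frac{\mathbb E_u[Y(p-T)^+]}{(p-u)^2}\,du .$$

The expected profit per listing is $p$ times this quantity, less $\mathbb E_c[T\mathbf 1\{T<p\}]$.

### 4.3. The cost of a fee to buyers

Raising cost from $c_0$ to $c_1$ lowers buyer surplus by $L=\mathbb E\int_{t_{c_0}}^{t_{c_1}}D_S(t)\,dt$. In a single market, the marginal loss is quantity times pass-through (Weyl and Fabinger 2013). Here both factors are hidden and may be correlated. The next result needs no range condition.

**PROPOSITION 4.** *Under Assumption 1, suppose that $c+\kappa\le t_c\le\bar t$ whenever $c\in[c_0,c_1]$ and $q_c>0$, for some $\kappa>0$. Then*

$$L=\Big[\mathbb E_c\big[Y(T-c)\log(T-c)\big]\Big]_{c=c_0}^{c=c_1}+\int_{c_0}^{c_1}\mathbb E_c\big[Y\{1+\log(T-c)\}\big]\,dc,$$

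*where terms with $Y=0$ are zero.*

## 5. Sellers with hidden costs

A seller may value an unsold ticket at some private amount $\eta$. In the dynamic program of Alley et al., $\eta$ is the continuation value, which depends on demand. We therefore let $\eta$ be an arbitrary bounded function of $S$.

Suppose a sale in the current period pays the seller $\alpha T-\beta$, with $\alpha>0$. She maximizes $(\alpha t-\beta-\eta)D_S(t)$. This is model (2) with the unobserved cost

$$C=A\eta+B,\qquad Z=(A,B)=(1/\alpha,\ \beta/\alpha).$$

We call $A$ the commission and $B$ the flat fee.

**Assumption 3** *The cost $\eta$ is bounded, and $D$ is continuous at $p>0$. There are fees $b_0<b_1$ such that, at each commission used, almost every listing at fee $b_0$ has $T\le p$ and almost every sale at fee $b_1$ has $T>p$.*

**THEOREM 4 (Hidden demand and hidden cost).**

*a. Under Assumptions 1 and 3, let $(A,B)$ range over $[a_0,a_1]\times[b_0,b_2]$, where $0<a_0<a_1$ and $b_2>b_1$. Then $D(p)$ is identified.*

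*b. Suppose also that $(A,B)$ has a known density bounded away from zero on this rectangle and that sale prices are bounded. Suppose that, for some $\kappa>0$ and all $c$, $t_c-c\ge\kappa$ whenever $q_c>0$ and $t_c\le p$. Then a sample average estimates $\mathbb E[D_S(p)]$ with root mean squared error $O(n^{-\nu})$, where $\nu>0$ depends only on the constants in these conditions.*

*c. For every finite set $\mathcal A\subset(0,\infty)$, there are two populations satisfying Assumptions 1 and 3 at $p=7/2$ that have different values of $D(p)$, but the same law of $(Y,T)$ at every $(a,b)\in\mathcal A\times\mathbb R$.*

Appendix F contains the proof. Each seller's price crosses $p$ at some cost $\gamma$, and hence at the fee $\gamma-a\eta$. The data reveal a profit-weighted distribution of this fee for each $a$. Its moments are polynomials in $a$, and evaluating them at $a=0$ removes the hidden cost. That last step, and the finite-difference construction in part (c), follow classical ideas on recovering a measure from its projections (Rényi 1952).

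## 6. Conclusions and Discussions

When sellers price optimally against regular demand curves, sufficiently wide cost variation identifies demand without any restriction on the dimension or distribution of what they know. With observed costs and Assumption 2, estimation reduces to a sample average with a parametric rate. With hidden costs, a second, continuously varying fee restores identification.

These gains rest on a behavioral assumption. Alley et al. report substantial mispricing on StubHub, so the $\sqrt\varepsilon$ term in Theorem 2 may matter in practice, and we have not tested the method on marketplace data. We also do not claim that the exponent in Theorem 4(b) is optimal. Sellers who price several substitutes jointly, and rivals who react to one another's fees, lie outside the model.

## References

Ai R, Simchi-Levi D, Zhu F (2025) From confounding to learning: Dynamic service fee pricing on third-party platforms. arXiv:2512.22749.

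Alley M, Biggs M, Hariss R, Herrmann C, Li M, Perakis G. Pricing for heterogeneous products: Analytics for ticket reselling. Working paper.

Angrist JD, Graddy K, Imbens GW (2000) The interpretation of instrumental variables estimators in simultaneous equations models with an application to the demand for fish. *Review of Economic Studies* 67(3).

Berry ST, Haile PA (2014) Identification in differentiated products markets using market level data. *Econometrica* 82(5).

Blundell RW, Powell JL (2004) Endogeneity in semiparametric binary response models. *Review of Economic Studies* 71(3).

Borusyak K, Chen J, Hull P, Lei L (2025) Nonparametric identification of demand without exogenous product characteristics. arXiv:2512.23211.

Broder J, Rusmevichientong P (2012) Dynamic pricing under a general parametric choice model. *Operations Research* 60(4).

Bulow J, Roberts J (1989) The simple economics of optimal auctions. *Journal of Political Economy* 97(5).

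Caplin A, Nalebuff B (1991) Aggregation and imperfect competition: On the existence of equilibrium. *Econometrica* 59(1).

Chawla S, Hartline J, Nekipelov D (2014) Mechanism design for data science. *ACM Conference on Economics and Computation*.

Chen J (2025) Reinterpreting demand estimation. arXiv:2503.23524.

Chesher A (2010) Instrumental variable models for discrete outcomes. *Econometrica* 78(2).

Guerre E, Perrigne I, Vuong Q (2000) Optimal nonparametric estimation of first-price auctions. *Econometrica* 68(3).

Gupta V, Kamble V (2026) Causal multi-task demand learning. arXiv:2602.09969.

Hoderlein S, Holzmann H, Kasy M, Meister A (2017) Corrigendum: Instrumental variables with unrestricted heterogeneity and continuous treatment. *Review of Economic Studies* 84(2).

Imbens GW, Newey WK (2009) Identification and estimation of triangular simultaneous equations models without additivity. *Econometrica* 77(5).

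Kasy M (2014) Instrumental variables with unrestricted heterogeneity and continuous treatment. *Review of Economic Studies* 81(4).

Larsen B, Zhang AL (2018) A mechanism design approach to identification and estimation. NBER working paper.

Milgrom P, Segal I (2002) Envelope theorems for arbitrary choice sets. *Econometrica* 70(2).

Myerson RB (1981) Optimal auction design. *Mathematics of Operations Research* 6(1).

Rényi A (1952) On projections of probability distributions. *Acta Mathematica Academiae Scientiarum Hungaricae* 3.

Rivers D, Vuong QH (1988) Limited information estimators and exogeneity tests for simultaneous probit models. *Journal of Econometrics* 39(3).

Rosse JN (1970) Estimating cost function parameters without using cost data: Illustrated methodology. *Econometrica* 38(2).

Sweeting A (2012) Dynamic pricing behavior in perishable goods markets: Evidence from secondary markets for Major League Baseball tickets. *Journal of Political Economy* 120(6).

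Weyl EG, Fabinger M (2013) Pass-through as an economic tool: Principles of incidence under imperfect competition. *Journal of Political Economy* 121(3).

## Appendix A: Single-seller properties and proof of Proposition 1

Fix a state and a price $p>0$. For $c<p$, put $\phi(c)=\pi(c)/(p-c)$ and $N(c)=q_c(t_c-p)$.

**LEMMA 1.**

*(i) $\pi$ is nonnegative, convex and 1-Lipschitz, $q_c$ is nonincreasing, and $\pi'(c)=-q_c$ almost everywhere. On $\{c:q_c>0\}$, the price $t_c$ is nondecreasing and at least $c$.*

*(ii) $N$ is nondecreasing. The function $\phi$ is locally Lipschitz, with $\phi'(c)=N(c)/(p-c)^2$ almost everywhere.*

*(iii) $D_S(p)=\inf_{c<p}\phi(c)$.*

*Proof.* (i) The price $\max(c,0)$ earns at least zero. So $\pi\ge0$, and $t_c\ge c$ when $q_c>0$. The function $\pi$ is a supremum of affine functions with slopes in $[-1,0]$. Optimality gives

$$\pi(c')\ge\pi(c)-(c'-c)q_c\quad\text{for all }c,c'. \tag{5}$$

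Thus $-q_c$ is a subgradient, which gives the claims about $\pi$ and $q$. Now let $c<c'$ and $q_{c'}>0$. If $t_c>t_{c'}$, then $q_c\le q_{c'}$, so $q_c=q_{c'}$. The price $t_c$ would then strictly beat $t_{c'}$ at cost $c'$, a contradiction.

(ii) The derivative follows from (i). For $c<c'<p$,

$$N(c)=q_c(t_c-c')-q_c(p-c')\le\pi(c')-q_{c'}(p-c')=N(c').$$

(iii) Optimality gives $\phi\ge D_S(p)$, and the case $D_S\equiv0$ is trivial. Otherwise $1/D_S$ is proper, convex and lower semicontinuous, so it is the supremum of its affine minorants. Take $0<y<1/D_S(p)$ and an affine minorant $\ell$ with $\ell(p)>y$.

If $\ell$ has slope $s>0$, write $\ell(t)=s(t-c)$, where $c<p$. Then $\pi(c)\le1/s$, so $\phi(c)\le1/\ell(p)<1/y$.

If the slope is nonpositive, then $\ell(0)>y$, so $D_S\le1/y$ everywhere. For $c<0$ this gives $\pi(c)\le\sup_t tD_S(t)+|c|/y$. Hence $\limsup_{c\to-\infty}\phi(c)\le1/y$.

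In both cases $\inf\phi\le1/y$. Let $y\uparrow1/D_S(p)$. ∎

*Proof of Proposition 1.* Let $c=c(z)$ and $c'=c(z')$. Optimality at these two costs gives

$$c\,(q_c-q_{c'})\le q_ct_c-q_{c'}t_{c'}\le c'(q_c-q_{c'}).$$

Take expectations and use (3). The ratio in the proposition lies between $c(z)$ and $c(z')$, and continuity finishes the proof. ∎

## Appendix B: Proof of Theorem 1

Fix a state, and let $u$ be the infimum of $\phi$ over $[c_0,c_1]\cap(-\infty,p)$. By Lemma 1(iii), $D_S(p)\le u$. By Lemma 1(ii), $\phi$ decreases while $N<0$ and is nondecreasing afterwards. Therefore

$$u=\phi(c_0)-\int_{c_0}^{\min(c_1,p)}\frac{q_c(p-t_c)^+}{(p-c)^2}\,dc. \tag{6}$$

The term $\phi(c_0)$ is bounded over states, so Tonelli's theorem and (3) give $\mathbb Eu=U(p)$.

Put $\delta_0=N(c_0)^+/(p-c_0)$. Put $\delta_1=\phi(c_1)$ if $c_1<p$ and $t_{c_1}<p$, and $\delta_1=0$ otherwise. Their means are $\Delta_0(p)$ and $\Delta_1(p)$. Since $N$ is monotone, exactly one of three cases holds.

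1. *$N(c_0)>0$.* Then $t_{c_0}>p$, $u=\phi(c_0)$ and $\delta_1=0$. Hence $u-\delta_0=q_{c_0}\le D_S(p)$.
2. *$c_1<p$ and $N(c_1)<0$.* Then $\delta_0=0$ and $u=\phi(c_1)=\delta_1$. Hence $u-\delta_1=0\le D_S(p)$.
3. *Neither.* Then $N\le0$ on $(-\infty,c_0]$ and $N\ge0$ on $[c_1,p)$. So $u$ is the global infimum of $\phi$, which is $D_S(p)$. Also $\delta_0=0$. Finally $\delta_1=0$, because $t_{c_1}<p$ and $N(c_1)\ge0$ force $q_{c_1}=0$.

Taking expectations proves the bounds in (b). Coverage from below excludes case 1 almost surely, and coverage from above excludes case 2. This proves (a).

*Sharpness.* Suppose case 1 has probability zero. We change only the states in case 2. For such a state, let $t^*=t_{c_1}<p$. By Lemma 1(i), $t_c\le t^*$ for all $c\le c_1$.

First, set demand to zero above $t^*$. This preserves Assumption 1, and the old prices remain optimal for $c\le c_1$ with the same sale probabilities. Demand at $p$ becomes $0=u-\delta_1$.

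Second, if $\pi(c_1)>0$, instead set demand to $\pi(c_1)/(t-c_1)$ on $(t^*,p]$ and to zero above $p$. The line $(t-c_1)/\pi(c_1)$ supports $1/D_S$ at $t^*$, so the new reciprocal is convex. For $c\le c_1$, the profit $\pi(c_1)(t-c)/(t-c_1)$ is nonincreasing on $[t^*,p]$, so the old prices remain optimal. Demand at $p$ becomes $u$. If $\pi(c_1)=0$, the first modification already gives the value $u=0$.

The two modified populations generate the original data and attain the two endpoints. Their mixtures attain all values in between.

*Part (c).* In case 3, the chain rule on the interval where $N<0$ gives, for every continuously differentiable $g$,

$$g(D_S(p))=g(\phi(c_0))-\int_{c_0}^{\min(c_1,p)}g'(\phi(c))\,\frac{q_c(p-t_c)^+}{(p-c)^2}\,dc .$$

On that interval $0\le\phi\le1$, so (6) justifies Fubini's theorem. Since $\phi(c)=q_c(t_c-c)/(p-c)$, each term is a function of the price and quantity observed at one cost. Hence $\mathbb E\,g(D_S(p))$ is identified for all such $g$. ∎

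## Appendix C: Proof of Theorem 2

*Part (a).* Since $p-c\ge h$ on $[c_0,c_0+h]$, the map $p\mapsto K_p(c,t)$ is bounded, Lipschitz and right-differentiable. Its bounds are uniform over $c\in[c_0,c_1]$ and $t\in[0,\bar t]$.

If $q_c>0$ and $t_c<p$, the margin floor gives $p-c>\kappa$. Lemma 1(ii) then shows that, for almost every $c$,

$$q_cK_p(c,t_c)=-(v\phi)'(c)-\mathbf 1\{c<p\}\frac{q_c(p-t_c)^+}{(p-c)^2},$$

where $v\phi$ is taken to be zero beyond $c_0+h$. By (6) and coverage, the integral over $[c_0,c_1]$ is $D_S(p)$ almost surely. Exogeneity gives $\mathbb E[\Gamma(p)\mid X]=D(p\mid X)$. Dominated convergence gives the identity for right derivatives.

*Part (b).* Let $G_i$ be i.i.d. random functions on $\mathcal P$, bounded and Lipschitz with fixed constants, and let $\bar G$ be their average. Then

$$\sup_p|\bar G-\mathbb EG|\le|\bar G(p_0)-\mathbb EG(p_0)|+\int_{\mathcal P}|\bar G'-\mathbb EG'|\,dp. \tag{7}$$

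By Minkowski's inequality, the right side has second moment $O(1/n)$. Taking $G=\Gamma$ handles $\hat D$.

For a sale with $T\le p_1$, the last term of $K_p(C,T)$ has right derivative

$$-\mathbf 1\{T\le p\}\big[(p-C)^{-2}-2(p-T)(p-C)^{-3}\big].$$

Because $T-C\ge\kappa$, this is Lipschitz in $p$ apart from one jump at $p=T$. Hence $\Gamma'(p)=G(p)-H\mathbf 1\{T\le p\}$, where $G$ is bounded and Lipschitz, and

$$H=\frac{Y\mathbf 1\{T\le p_1\}}{f(C\mid X)(T-C)^2}\le\frac1{f_0\kappa^2}.$$

Apply (7) to $G$. For the other term, symmetrize and condition on the data. After ordering the $T_i$, the supremum is bounded by the largest absolute partial sum of independent centered variables. Doob's inequality then bounds the second moment of the original supremum by $16\,\mathbb EH^2/n$.

*Part (c).* The function $\Gamma$ is still bounded and Lipschitz, so (7) controls the sampling error. For the bias, write $\tilde t_c$ and $\tilde q_c$ for the actual price and sale probability. Let $e_c=\pi(c)-(\tilde t_c-c)\tilde q_c\ge0$.

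For $s>0$, optimality gives $\pi(c\pm s)\ge\pi(c)-e_c\mp s\tilde q_c$. Inequality (5) gives $\pi(c\pm s)\le\pi(c)\mp s\,q_{c\pm s}$. Therefore

$$q_{c+s}-e_c/s\le\tilde q_c\le q_{c-s}+e_c/s .$$

Since $q$ is monotone with values in $[0,1]$, we have $\int(q_{c-s}-q_{c+s})\,dc\le2s$. Optimizing over $s$ gives

$$\mathbb E\int_{c_0}^{c_1}|\tilde q_c-q_c|\,dc\le\inf_{s>0}(2s+\varepsilon/s)\le3\sqrt\varepsilon .$$

Also $\tilde q_c\tilde t_c-q_ct_c=c(\tilde q_c-q_c)-e_c$. Finally, $qK_p(c,t)$ is a Lipschitz function of $(q,qt)$, uniformly in $p$ and $c$, because $q(p-t)^+=(pq-qt)^+$. The bias is thus at most $M\sqrt\varepsilon$ uniformly in $p$. ∎

## Appendix D: Proof of Theorem 3

We use Le Cam's two-point method. In each model below, all tickets share one demand curve.

*The $n^{-1/2}$ term.* Let $D_0(t)=e^{-t}/2$, and compare it with $(1+\delta)D_0$ for $\delta=1/(2\sqrt n)$. Both have $t_c=c+1$ on $[-1,1]$ and belong to $\mathcal M$. The Kullback–Leibler divergence is at most $\delta^2$ per observation, so the two samples are within total variation $1/2$. The values at price $1$ differ by $\delta/(2e)$.

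*The $\sqrt\varepsilon$ term.* For $0\le\delta\le1/8$, let $F_\delta$ vanish above $2$. On $[0,2]$, let $1/F_\delta$ interpolate linearly between

$$(0,1),\quad(1/2,1),\quad(1,2-\delta),\quad(2,4).$$

These curves satisfy Assumption 1. Profit is monotone on each piece. For $|c|\le1$, the best price is therefore one of $1/2$, $1$ and $2$, with respective profits

$$\tfrac12-c,\qquad \frac{1-c}{2-\delta}\le\tfrac12-\tfrac c2+\delta,\qquad \tfrac12-\tfrac c4 .$$

The first can be optimal only if $c\le0$, and the second only if $|c|\le4\delta\le1/2$. So coverage and the margin floor hold, and these models belong to $\mathcal M$.

Let sellers post $1/2$ when $c\le0$ and $2$ otherwise. The resulting data do not depend on $\delta$. The loss at cost $c$ is at most $(\delta-|c|/4)^+$, whose integral is $4\delta^2$. Thus (4) holds for both $\delta=0$ and $\delta=\sqrt\varepsilon/8$, while $F_\delta(1)-F_0(1)\ge\delta/4$. Together with the previous pair, this proves (a).

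*Price experiments.* This is a standard type of argument in pricing; see Broder and Rusmevichientong (2012). Fix a smooth $\psi$ supported in $[-1/4,1/4]$, with $\psi(0)=0$ and $\psi'(0)=1$. For $s=n^{-1/4}$, define

$$D_\pm(t)=D_0(t)\pm\theta s^2\psi\big((t-1)/s\big).$$

The perturbation is supported in $[3/4,5/4]$ and has $C^2$ norm $O(\theta)$. For a small absolute $\theta>0$, both curves are decreasing, have strictly convex reciprocals, and have hazard rates at most $2$. Their optimal prices at costs $-1$ and $1$ remain $0$ and $2$. Hence both belong to $\mathcal M$.

At any price, the divergence between the two sale indicators is $O(\theta^2s^4)$. By the chain rule, the divergence for an entire adaptive experiment is $O(\theta^2)$. For small $\theta$, the total variation is therefore at most $1/2$. The slopes at $1$ differ by $2\theta s$, which proves (b). ∎

## Appendix E: Proofs for section §4

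*Proof of Proposition 2.* Let $E$ be the supremum of $|(p\hat D(p))'-R'(p)|$, so that $\mathbb E[E^2]\le M/n$ by Theorem 2. Let $r=R(p^*)-R(\hat p)$. The definition of $\hat p$ gives $r\le E|\hat p-p^*|\le E\sqrt{r/\lambda}$. Thus $r\le E^2/\lambda$.

For the lower bound, use $D_\pm$ from appendix D. For small $\theta$, their revenues satisfy $-1\le R_\pm''\le-1/20$ on $\mathcal P$, which gives the growth condition. Since $R_\pm'(1)=\pm\theta s$, the price $1\pm\theta s$ earns at least $R_\pm(1)+\theta^2s^2/2$. By concavity, any price on the other side of $1$ earns at most $R_\pm(1)$. Under one of the two models, the experiment chooses that side with probability at least $1/4$. ∎

*Proof of Proposition 3.* If $t_c<p$, apply (6) with $c$ in place of $c_0$. Case 1 cannot occur, and coverage from above excludes case 2, so the result is $D_S(p)$. If $t_c\ge p$, then $N\ge0$ on $[c,p)$, and the state contributes zero to every term. Take expectations. ∎

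*Proof of Proposition 4.* If $\pi(c_0)=0$, the margin condition forces $q_c=0$ on $[c_0,c_1]$, and the state contributes zero to both sides. Otherwise $\pi'=-q\ge-\pi/\kappa$, so $\pi$ stays positive and $t_c$ is nondecreasing.

At each cost, the optimal prices form the interval $\{t:1/D_S(t)\le(t-c)/\pi(c)\}$. By upper semicontinuity of $D_S$, it contains the one-sided limits of $t_c$. Fill the jumps in the graph of $t_c$ with vertical segments, and parametrize the resulting curve by $c+t$. The curve is Lipschitz, and along it $D_S(t)=\pi(c)/(t-c)$ and $t-c\ge\kappa$. Hence

$$d\big[\pi(c)\log(t-c)\big]=-q_c\log(t-c)\,dc+D_S(t)\,dt-q_c\,dc .$$

Integrate along the curve, take expectations, and use (3). ∎

## Appendix F: Proof of Theorem 4

**The crossing cost.** Since $D$ is continuous at $p$, almost every $D_S$ is continuous there. States with $D_S(p)=0$ never sell above $p$. Give them weight $w=0$ and omit them from the expectations below.

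In any other state, demand is positive slightly above $p$, so $\pi(p)>0$. Thus $q_c>0$ for all $c\le p$. Moreover $t_c-c\ge\pi(c)\ge\pi(p)$ for such $c$, so $t_c>p$ when $c$ is close to $p$. Define

$$\gamma=\inf\{c:q_c>0,\ t_c>p\}<p,\qquad w=\pi(\gamma).$$

By Lemma 1(i), $q_c\mathbf 1\{t_c>p\}=q_c\mathbf 1\{c>\gamma\}$ for $c\ne\gamma$.

Fix a commission $a$. At cost $a\eta+b_0$, the price is at most $p$, and so the sale probability is positive. At cost $a\eta+b_1$, either sales occur above $p$, or there are no sales and the cost exceeds $p$. Therefore

$$b_0\le\gamma-a\eta\le b_1\quad\text{almost surely.}\tag{8}$$

In particular, $\gamma$ and $w$ are bounded. The function $N$ changes sign at $\gamma$, so Lemma 1 gives

$$D_S(p)=\frac{w}{p-\gamma}.\tag{9}$$

**Proof of (a).** Fix a smooth, compactly supported $\chi$ that equals $1$ on $[b_0,b_1]$ and $0$ on $[b_2,\infty)$. For a polynomial $g$ of degree at most $k$, put $G=g\chi$. Write $\mathbb E_{a,b}$ for expectation given $(A,B)=(a,b)$. The data identify

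$$\Xi(a)=\int_{b_0}^{b_2}\mathbb E_{a,b}[Y\mathbf 1\{T>p\}]\,G(b)\,db,$$

$$\Theta(a)=\int_{b_0}^{b_2}\mathbb E_{a,b}\big[Y\mathbf 1\{T>p\}\{G(b)-(T-b)G'(b)\}\big]\,db .$$

Write $c=a\eta+b$. By (8) and Lemma 1(i),

$$\begin{aligned}w\,g(\gamma-a\eta)&=-\int_{\gamma-a\eta}^{b_2}\frac{d}{db}\big[\pi(a\eta+b)G(b)\big]\,db\\&=\int_{b_0}^{b_2}q_c\mathbf 1\{t_c>p\}\big[G(b)-(t_c-b)G'(b)+a\eta\,G'(b)\big]\,db.\end{aligned}\tag{10}$$

Only the last term involves the hidden cost explicitly. A change of variables gives $\Xi(a)=\mathbb E\int_\gamma^\infty q_c\,G(c-a\eta)\,dc$. So $\Xi$ is continuously differentiable, with

$$\Xi'(a)=-\mathbb E\int_\gamma^\infty\eta\,q_c\,G'(c-a\eta)\,dc .$$

Taking expectations in (10) now yields

$$\Psi(a):=\mathbb E[w\,g(\gamma-a\eta)]=\Theta(a)-a\,\Xi'(a),\qquad a\in[a_0,a_1].\tag{11}$$

The left side is a polynomial in $a$ of degree at most $k$. Its values on an interval determine $\Psi(0)=\mathbb E[w\,g(\gamma)]$. Hence all moments of the finite measure $\mathbb E[w\mathbf 1\{\gamma\in\cdot\}]$ are identified. This measure has compact support, so it is identified too. Equation (9) then gives $D(p)$.

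**Proof of (b).** Let $P_j$ be the orthonormal polynomials for the weight $(a-a_0)(a_1-a)$ on $[a_0,a_1]$, and put

$$\omega(a)=(a-a_0)(a_1-a)\sum_{j=0}^kP_j(0)P_j(a).$$

Then $\omega$ vanishes at both endpoints, and $\int\omega P=P(0)$ for every polynomial $P$ of degree at most $k$. The $P_j$ are rescaled Jacobi polynomials, whose coefficients grow at most exponentially in $j$. Thus $\|\omega\|_{C^1}\le M_1^{k+1}$ for a constant $M_1$.

Let $f$ be the density of $(A,B)$ given $X$. Multiply (11) by $\omega$ and integrate by parts. This shows that

$$\Gamma_g=\frac{Y\mathbf 1\{T>p\}}{f(A,B\mid X)}\Big[\{2\omega(A)+A\omega'(A)\}G(B)-\omega(A)(T-B)G'(B)\Big]$$

has mean $\mathbb E[w\,g(\gamma)]$.

For $c<\gamma$, we have $q_c>0$ and $t_c\le p$, so the margin condition gives $\gamma\le p-\kappa$. By (8), there is a constant $r>\kappa$ with $p-\gamma\le r$. Choose

$$g(c)=\frac1r\sum_{j=0}^k\Big(1-\frac{p-c}{r}\Big)^j .$$

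By (9), $0\le D_S(p)-w\,g(\gamma)\le(1-\kappa/r)^{k+1}$. Also $|\Gamma_g|\le M_2^{k+1}$ for a constant $M_2\ge2$. The sample average of $\Gamma_g$ therefore has root mean squared error at most

$$(1-\kappa/r)^{k+1}+M_2^{k+1}n^{-1/2}.$$

Take $k=\lfloor\log n/(4\log M_2)\rfloor$.

**Proof of (c).** For $j\in\{2,3\}$ and $\gamma\in[0,1]$, define

$$I_j(t)=\mathbf 1\{t\le j\},\qquad J_{j,\gamma}(t)=\frac{\mathbf 1\{t\le j+1\}}{\max(t,j)-\gamma}.$$

These curves satisfy Assumption 1(a) and (b). The following prices are optimal. A seller with $I_j$ posts $j$ when $c<j$. A seller with $J_{j,\gamma}$ posts $j$ when $c<\gamma$, and $j+1$ when $\gamma\le c<j+1$. At higher costs, each posts $5$ and does not sell.

Consider the signed population with the following four weights.

| Curve | $J_{3,\gamma}$ | $J_{2,\gamma}$ | $I_2$ | $I_3$ |
|---|---|---|---|---|
| Weight | $4-\gamma$ | $-(2-\gamma)$ | $1$ | $-\dfrac{4-\gamma}{3-\gamma}$ |

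Write $\delta_j$ for a point mass. The signed measure of sale prices is zero when $c<\gamma$. When $c\ge\gamma$, it is

$$\sigma(c)=\mathbf 1\{c<2\}\delta_2-2\cdot\mathbf 1\{c<3\}\delta_3+\mathbf 1\{c<4\}\delta_4 .$$

At every cost it therefore equals

$$\sigma(c)-\mathbf 1\{c<\gamma\}(\delta_2-2\delta_3+\delta_4).\tag{12}$$

The signed demand at $7/2$ is $1+1/(7-2\gamma)$.

On the $(\eta,\gamma)$ plane, let $\Lambda$ be the convolution of $\delta_{(0,s)}-\delta_{(0,0)}$ with all the measures $\delta_{(s,as)}-\delta_{(0,0)}$ for $a\in\mathcal A$. Choose $s>0$ so small that its support lies in $[0,1]^2$. Then $\Lambda$ annihilates every function of $\eta$ alone. For each $a\in\mathcal A$, it also annihilates every function of $\gamma-a\eta$.

Give the four types above the hidden cost $\eta$, and integrate their weights against $\Lambda$. This produces a finitely supported signed measure $\mu$ on seller types. At $c=a\eta+b$, the first term of (12) depends only on $\eta$, and the second only on $\gamma-a\eta$. So the sales measure of $\mu$ is zero at every $(a,b)\in\mathcal A\times\mathbb R$.

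The demand of $\mu$ at $7/2$ is $\int(7-2\gamma)^{-1}d\Lambda$. This is an iterated forward difference, with positive steps, of a function whose derivatives are all positive on $[0,1]$. It is therefore strictly positive.

Write $\mu=\mu^+-\mu^-$. Form one population from $\mu^+$ and a copy of $\mu^-$ whose demand curves are set to zero. Form the other by exchanging the roles of $\mu^+$ and $\mu^-$. The copied sellers keep their costs and prices, which remain optimal because their tickets cannot sell.

After a common normalization, the two populations have the same law of listed prices and the same measure of sale prices. They thus have the same law of $(Y,T)$ at every $(a,b)\in\mathcal A\times\mathbb R$, while their values of $D(7/2)$ differ. Both satisfy Assumption 3 with $b_0=-1-\max\mathcal A$ and $b_1=3$. ∎
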